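\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Computational Complexity of the Oredango Puzzle\\ with a Bounded Number of Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takahata, Minamikawa, and Okuno proved that the pencil puzzle Oredango is ASP-complete when all skewer lengths and all integers are at most one. Their boards contain unboundedly many skewers and integers. We show that Oredango is ASP-complete with no skewers and only five integers on the whole board, all equal to 0. With no skewers and at most four integers, solvability can be decided in polynomial time. More generally, assuming $\mathrm{P}\ne\mathrm{NP}$, the least number of integers needed for ASP-completeness is five without skewers, three with skewers of length at most one, and one when longer skewers are allowed.
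\end{abstract}

\section{Introduction}

Oredango is a pencil puzzle invented by Kanaiboshi, which appeared in the magazine \emph{Nikoli} in 2023. Its complexity was first studied by Takahata, Minamikawa, and Okuno~\cite{TMO}. This paper determines, for every bound on the length of the skewers, how many integers a board needs for the puzzle to be ASP-complete.

A \emph{board} is a rectangular grid with circles in some of its cells. The circles are partitioned into \emph{skewers}, which are paths whose successive circles occupy adjacent cells. As in~\cite{TMO}, diagonal neighbors count as adjacent, and diagonal segments may cross. The \emph{length} of a skewer is its number of circles minus one. We say that a board has \emph{no skewers} if all lengths are zero. At most one circle of each skewer carries a nonnegative integer. A \emph{solution} colors each circle black or white, subject to four rules.
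\begin{enumerate}
\item[(a)] A skewer that carries an integer has exactly that many black circles.
\item[(b)] No three consecutive circles of a skewer have the same color.
\item[(c)] No three consecutive circles of a row have the same color.
\item[(d)] No three consecutive circles of a column have the same color.
\end{enumerate}
Empty cells are skipped in (c) and (d). Our constructions, like that of~\cite{TMO}, use empty cells.

Many pencil puzzles are known to be hard; see~\cite{HD} for background and~\cite{Sus} for recent ASP-completeness results. Two earlier works concern rules like (c) and (d). De Biasi~\cite{DB} proved NP-completeness of the Binary Puzzle, which has these two rules among others, and in which any number of cells may be filled in advance. Aloupis et al.~\cite{Alo} showed that, given two linear orders on a set, the set can be 2-colored so that neither order has three consecutive elements of one color. They also showed that the corresponding problem for three orders is NP-complete. Their first result implies that a board with no skewers and no integers always has a solution.

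We consider the following problem for each fixed $n\ge0$.
\begin{quote}
Oredango $n$-another decision problem\\
\textbf{Instance:} A board and $n$ distinct solutions of it.\\
\textbf{Question:} Does the board have a further solution?
\end{quote}
The case $n=0$ is the ordinary decision problem. Following~\cite{TMO}, we call Oredango \emph{ASP-complete} on a class of boards if this problem is NP-complete on that class for every $n\ge0$. The main theorem of~\cite{TMO} gives ASP-completeness when every skewer length and every integer is 0 or 1. There, the numbers of skewers and of integers both grow with the input. We strengthen that theorem as follows.

\begin{thm}\label{th:hard}
Oredango is ASP-complete on each of the following classes of boards, even if every integer is $0$:
\begin{enumerate}
\item[\rm(i)] boards with no skewers and five integers;
\item[\rm(ii)] boards with skewers of length at most one and three integers;
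\item[\rm(iii)] boards with skewers of length at most two and one integer.
\end{enumerate}
\end{thm}

Next, we show that five is optimal. On a board with no skewers, an integer larger than 1 makes the puzzle unsolvable, and an integer 0 or 1 prescribes the color of its circle. We call a circle with a prescribed color a \emph{clue}. The board is \emph{locally consistent} if, for every circle $v$, the coloring of the clues extends to $v$ without creating three consecutive circles of one color in a row or column. Here all other circles stay uncolored.

\begin{thm}\label{th:easy}
A board with no skewers and at most four integers, each $0$ or $1$, has a solution if and only if it is locally consistent.
\end{thm}

Together, the two theorems give a complete classification for ASP-completeness.

\begin{cor}\label{cor}
Let $\kappa(0)=5$, $\kappa(1)=3$, and $\kappa(\ell)=1$ for $\ell\ge2$. Consider the boards with skewers of length at most $\ell$ and at most $k$ integers. If $k\ge\kappa(\ell)$, then Oredango is ASP-complete on these boards. If $k<\kappa(\ell)$, then it is not, unless $\mathrm P=\mathrm{NP}$. If $k<\kappa(\ell)$ and $\ell\le1$, then solvability is decidable in polynomial time.
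\end{cor}

We do not determine the complexity of the ordinary decision problem when $k=0$ and $\ell\ge2$.

Throughout, we write 0 for white and 1 for black. A \emph{line} is the sequence of circles in a row or column, and a \emph{triple} is three consecutive circles of a line. A colored line is \emph{legal} if none of its triples is monochromatic. We place circles at rational points $(x,y)$, with $x$ increasing to the right and the \emph{height} $y$ increasing upward. The actual grid has one column for each $x$-coordinate that occurs and one row for each height that occurs. Several signs $\pm$ in one expression are independent.

\section{Proof of Theorem~\ref{th:hard}}

As in~\cite{TMO}, we reduce from 1-in-3SAT. An instance is a collection of clauses of three literals each, and a solution is a truth assignment that makes exactly one literal of each clause true. This problem is ASP-complete, and so is every NP search problem to which it reduces in polynomial time with a polynomial-time computable bijection between the solution sets~\cite{YS}. Rules (a)--(d) can be checked in polynomial time, so it suffices to construct such a reduction. We assume that the instance has at least one variable.

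\subsection{Idea of the Proof}

If two circles of a triple have the same color, then the third has the other color. The reduction of~\cite{TMO} uses this to copy truth values. We use it to manufacture clues. Consider a line of nine circles of which four are known to be white, with $*$ denoting an unknown color. Its only legal completion is
\begin{equation}\label{eq:nine}
*,0,0,*,*,*,0,0,*\quad\longrightarrow\quad 1,0,0,1,0,1,0,0,1 .
\end{equation}
Thus four known colors force five new ones. The four black circles will be used to force the four white inputs of the next such line, and the middle circle will replace a clue.

We first build a board $B$ with many clues, each of which is white and alone in its row. We then erase these clues and restore their effect with three gadgets.
\begin{enumerate}
\item[G1:] A frame that grows from four white circles and supplies a black circle in as many columns as we need.
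\item[G2:] Two chains that use these columns to pass from one copy of \eqref{eq:nine} to the next.
\item[G3:] A starter for G1 and G2. Only this gadget contains integers, and only this gadget differs among (i), (ii), and (iii).
\end{enumerate}

\subsection{A board with isolated clues}

\begin{lem}\label{lem:B}
From an instance of 1-in-3SAT one can construct in polynomial time a board $B$ with no skewers, whose solutions correspond one-to-one to those of the instance. The board has at least one clue, and every clue is white and alone in its row.
\end{lem}

\begin{proof}
Let $N(\cdot,\cdot,\cdot)$ state that its arguments are not all equal. Exactly one of the literals $l_1,l_2,l_3$ is true if and only if
\begin{equation}\label{eq:nae}
N(l_1,l_2,l_3),\quad N(l_1,l_2,1),\quad N(l_1,l_3,1),\quad N(l_2,l_3,1)
\end{equation}
all hold. Replace each clause by these four constraints.

Fix a variable $u$, and let $d$ be the larger of 1 and the number of occurrences of $u$ and $\overline u$ in the constraints. Create $2d$ rows, of which the $i$th reads
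\[
0,\ a_i,\ b_i,\ c_i,\ 1 .
\]
Here 0 and 1 are clues, each in a column of its own. For odd $i$, put $a_i$, $a_{i+1}$, and a new clue 1 in one column. For even $i$, put $c_i$, $c_{i+1}$, and a new clue 0 in one column, where $c_{2d+1}=c_1$. Each of these new clues has a row of its own.

The rows give $c_i\le1-b_i\le a_i$, and the columns give $\sum a_i\le d\le\sum c_i$. Hence equality holds in every row and column inequality. It follows that $a_i=c_i=1-b_i$ and that $b_1,\dots,b_{2d}$ alternate in color. Conversely, both alternating colorings are legal. We let $b_i$ represent $u$ for odd $i$ and $\overline u$ for even $i$.

For each constraint in \eqref{eq:nae}, create a column of three circles. For each literal, use a circle $b_i$ that represents it and has not been used yet. For the constant, use a clue 1 in a new row. Each unused $b_i$ gets a column of its own. To realize the required order in all rows, arrange the columns in five groups from left to right: those of the initial clues 0, of the $a_i$, of the $b_i$, of the $c_i$, and of the final clues 1. The order inside a column of three circles is irrelevant. The solutions of this board correspond one-to-one to those of the instance.

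We now normalize the clues in two steps. First, for each clue 1 that is alone in its row, erase its integer and put two clues 0 to its right, in new columns. Second, for each clue $v$ that is alone in its column, including those just added, erase its integer and add circles to its column, in new rows. The column is to read $v,0,0$ if $v$ was black, and $*,0,0,*,v,*,0,0,*$ if $v$ was white, where each $*$ is a circle without an integer. In every case the new line has exactly one legal coloring, which gives the old clue its old color. All remaining clues are white and alone in their rows.
\end{proof}

Let $v_1,\dots,v_t$ be the clues of $B$, and put $T=3t+4$. Place $B$ in the region $t+3<x<t+4$, $y>T+1$, and erase its integers. Number the $v_i$ so that their heights satisfy $h_1<\dots<h_t$, and let $h_{t+1}$ be a height above all of $B$.

Each circle added below has an \emph{intended} color. G2 will lie above height $T+1$. G3 will add circles only in the rows $y=\pm1$ or in new rows, and only in columns with nonintegral $x$ outside the strip containing $B$. So G3 will not disturb the triples used in Lemmas~\ref{lem:G1} and~\ref{lem:G2}.

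\subsection{Gadget G1}

For $1\le j\le T$, place circles at $(\pm j,\pm j)$, intended white, and at $(\pm j,\pm(j+1))$, intended black. Figure~\ref{fig:G1} shows the innermost part.

\begin{figure}[ht]
\[
\begin{array}{r|cccccc}
y\backslash x&-3&-2&-1&1&2&3\\ \hline
4&1&&&&&1\\
3&0&1&&&1&0\\
2&&0&1&1&0&\\
1&&&0&0&&\\
-1&&&0&0&&\\
-2&&0&1&1&0&\\
-3&0&1&&&1&0\\
-4&1&&&&&1
\end{array}
\]
\caption{The circles of G1 with $j\le3$, and their intended colors}\label{fig:G1}
\end{figure}

\begin{lem}\label{lem:G1}
If the four circles $(\pm1,\pm1)$ are white in a solution, then all circles of G1 have their intended colors.
\end{lem}

\begin{proof}
Suppose that the circles $(\pm j,\pm j)$ are white. They are consecutive in the columns $x=\pm j$, so the circles $(\pm j,\pm(j+1))$ are black. These are consecutive in their rows, so the circles $(\pm(j+1),\pm(j+1))$ are white if $j<T$. The claim follows by induction.
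\end{proof}

With the intended colors, the rows $y=\pm j$ for $2\le j\le T$ read $0,1,1,0$, and the rows $y=\pm(T+1)$ read $1,1$. The part of each column that belongs to G1 reads $1,0,0,1$. In particular, its top circle is black.

\subsection{Gadget G2}

Define
\[
q_1=\tfrac72,\qquad r_1=2t+4,\qquad s_1=r_1+\tfrac12,
\]
and, for $2\le i\le t+1$,
\[
q_i=i+2,\qquad r_i=2t+5-i,\qquad s_i=2t+3+i .
\]
Then
\[
q_1<\dots<q_{t+1}=t+3<t+4=r_{t+1}<\dots<r_1<s_1<\dots<s_{t+1}=T .
\]
All the columns $\pm q_i,r_i,s_i$ are columns of G1, except for $\pm q_1$ and $s_1$.

For $1\le i\le t$, add eight circles to the row of $v_i$. Their $x$-coordinates and intended colors are
\[
\begin{array}{ccccccccc}
-q_{i+1}&-q_i&q_i&q_{i+1}&(v_i)&r_{i+1}&r_i&s_i&s_{i+1}\\
1&0&0&1&0&1&0&0&1
\end{array}
\]
where $v_i$ is intended white. At height $h_{t+1}$, add three circles with $x$-coordinates $-q_{t+1},q_{t+1},r_1$ and intended colors $0,0,1$.

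\begin{lem}\label{lem:G2}
Suppose that, in a solution, G1 has its intended colors and the three circles $(\pm q_1,h_1)$ and $(s_1,h_1)$ are white. Then all circles of G2 have their intended colors, and $v_1,\dots,v_t$ are white.
\end{lem}

\begin{proof}
Let $i\le t$, and suppose that the circles $(\pm q_i,h_i)$ are white. Their row forces $(\pm q_{i+1},h_i)$ to be black. In the columns $\pm q_{i+1}$, these circles directly follow the black top circles of G1. So $(\pm q_{i+1},h_{i+1})$ are white. By induction, this holds for all $i\le t$.

The row at height $h_{t+1}$ now forces $(r_1,h_{t+1})$ to be black. The circle $(r_1,h_1)$ lies between this circle and the top circle of G1 in column $r_1$, so it is white. Thus $(r_1,h_1)$ and $(s_1,h_1)$ are both white. The same induction shows, for all $i\le t$, that $(r_i,h_i)$ and $(s_i,h_i)$ are white and that $(r_{i+1},h_i)$ and $(s_{i+1},h_i)$ are black. Finally, $v_i$ lies between two black circles of its row.
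\end{proof}

The intended colors make the rows at heights $h_1,\dots,h_{t+1}$ legal. They also make every column of G1 legal, as the following list shows. Columns are read from bottom to top.
\[
\begin{array}{ll}
\pm q_i\ (2\le i\le t+1),\ \ r_i,s_i\ (2\le i\le t):&1,0,0,1,1,0\\
r_{t+1},\ s_{t+1}:&1,0,0,1,1\\
r_1:&1,0,0,1,0,1\\
\text{all other columns of G1}:&1,0,0,1
\end{array}
\]

\subsection{Gadget G3}

\noindent\textbf{Class (i).}
Write 0 in the five circles $(\pm1,\pm1)$ and $(s_1,h_1)$, and add four circles at $(\pm q_1,\pm1)$. The rows $y=\pm1$ are forced to read $1,0,0,1$. Then the columns $x=\pm q_1$ are forced to read $1,1,0$. These lines are legal, and column $s_1$ has only one circle. The hypotheses of Lemmas~\ref{lem:G1} and~\ref{lem:G2} hold in every solution.

\medskip
\noindent\textbf{Class (ii).}
Use the same circles. The columns $x=-1$ and $x=1$ are adjacent. Replace the four central clues by two horizontal skewers of length one, each carrying the integer 0. This does not change the solutions, and three integers remain.

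\medskip
\noindent\textbf{Class (iii).}
We first build a board whose only integer is a 2 on a skewer of length one. Changing this integer to 0 then exchanges the two colors in all solutions.

Insert four columns $A,E,F,D$, in this order, between $x=-1$ and $x=1$. Name eight rows $1,\dots,8$ from bottom to top, as follows. Row 1 is $y=-1$, and row 5 is $y=1$. Rows 2, 3, 4 are new rows between them, and rows 6, 7, 8 are new rows between $y=1$ and $y=2$. Add the circles of Figure~\ref{fig:G3}, and write $E_4$ for the circle in column $E$ and row 4, and so on.

\begin{figure}[ht]
\[
\begin{array}{r|cccc}
&A&E&F&D\\ \hline
8&&1&1&0\\
7&1&0&0&\\
6&1&0&0&1\\
5&&1&1&\\
4&0&1&1&0\\
3&1&0&0&1\\
2&&0&0&1\\
1&&1&1&
\end{array}
\]
\caption{The center of G3 for class (iii), and its intended colors}\label{fig:G3}
\end{figure}

Join $E_4$ and $F_4$ by a skewer carrying the integer 2. Add the following skewers, without integers:
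\[
\begin{array}{lll}
(A_4,E_5,F_6),&(A_6,E_7,F_8),&(A_3,E_2,F_1),\\
(D_4,F_5,E_6),&(D_6,F_7,E_8),&(D_3,F_2,E_1),\\
(E_3,F_3,D_2),&\bigl(D_8,(1,2),(2,3)\bigr).
\end{array}
\]
Also add six circles, intended black, at $(\pm q_1,\pm q_1)$ and $(s_1,\pm s_1)$. Put them on the following skewers without integers, for all $\sigma,\tau\in\{-1,1\}$:
\begin{equation}\label{eq:start}
\bigl((2\sigma,2\tau),(3\sigma,3\tau),(q_1\sigma,q_1\tau)\bigr),\qquad
\bigl((r_2,r_2\tau),(r_1,r_1\tau),(s_1,s_1\tau)\bigr).
\end{equation}
All these skewers have disjoint sets of circles, and successive circles occupy adjacent cells.

The first six skewers of length two are used through the following observation. Let $w,e,f,z$ be consecutive circles of a row, colored $1-c,c,c,1-c$. Let $e,e',e''$ and $f,f',f''$ be triples in columns, and let $(w,e',f'')$ and $(z,f',e'')$ be skewers. Then
\begin{equation}\label{eq:cross}
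e'=f'\ne e''=f''.
\end{equation}
Indeed, for $c=0$ the columns give $e'+e''\ge1$ and $f'+f''\ge1$, while the skewers give $e'+f''\le1$ and $f'+e''\le1$. Summing shows that all four are equalities. The case $c=1$ is symmetric.

Now take any solution. We have $E_4=F_4=1$, and hence $A_4=D_4=0$. By \eqref{eq:cross}, $E_5=F_5\ne E_6=F_6$. Row 6 then gives $A_6=D_6=E_5$. Applying \eqref{eq:cross} to row 6 gives $E_7=F_7\ne E_8=F_8$. Rows 7 and 8 give $A_7\ne E_7$ and $D_8\ne E_8$, so $A_7\ne D_8$. If $E_5=0$, the triples $(A_4,A_6,A_7)$ and $(D_4,D_6,D_8)$ would force $A_7=D_8=1$. Therefore $E_5=F_5=1$, and row 6 has its intended colors.

Next, columns $E$ and $F$ give $E_3=F_3=0$. Row 3 gives $A_3=D_3=1$, and the skewer $(E_3,F_3,D_2)$ gives $D_2=1$. Applying \eqref{eq:cross} downward from row 3 gives $E_2=F_2\ne E_1=F_1$. Since $D_2=1$, row 2 forces $E_2=F_2=0$. So $E_1=F_1=1$.

Rows 1 and 5 now force $(\pm1,\pm1)$ to be white, and Lemma~\ref{lem:G1} applies. As $(1,2)$ and $(2,3)$ are black, $D_8=0$. This fixes the intended colors in rows 7 and 8. The skewers \eqref{eq:start} force the six additional circles to be black. So the columns $\pm q_1$ and $s_1$ read $1,1,0$, and Lemma~\ref{lem:G2} applies.

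Conversely, the intended colors satisfy all rules in G3. This can be read from Figure~\ref{fig:G3} and the list of skewers, noting that the rows $y=\pm1$ read $0,1,1,0$ and that the rows $y=\pm q_1,\pm s_1$ have at most two circles.

\subsection{Polynomial-time one-to-one reduction}

In each of the three constructions, every solution gives all added circles their intended colors and makes $v_1,\dots,v_t$ white. No line of $B$ has changed, except for the rows of the $v_i$. Hence every solution restricts to a solution of $B$ with its original clues. Conversely, every solution of $B$ extends by the intended colors to a solution of the new board. These two maps are mutually inverse. In class (iii), we compose them with the exchange of colors.

The gadgets have $O(t)$ circles, and the board and both maps are computable in polynomial time. With Lemma~\ref{lem:B}, this proves Theorem~\ref{th:hard}. \qed

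\section{Proof of Theorem~\ref{th:easy}}

Local consistency is clearly necessary. We therefore take a locally consistent board with at most four clues and show that it has a solution. We may transpose or reflect the board, or exchange the colors.

We first enlarge the board. Append a new circle to both ends of every line, with each new circle alone in its perpendicular line. This preserves local consistency, because each new circle lies in only one triple, and each new triple contains a new circle. A solution of the larger board restricts to one of the original. We perform this operation three times, so that all neighbors mentioned below exist.

\subsection{Idea of the Proof}

A line is legal exactly when each circle other than the first and the last has a neighbor of the other color. A \emph{pairing} of a line partitions it into pairs of consecutive circles, except that the first and last circles may stay single. If all pairs are bichromatic, the line is legal. Any two consecutive circles form a pair in exactly one of the two pairings. To pair a line \emph{from a gap} is to form pairs outward in both directions from that gap.

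The use of pairings is due to Aloupis et al.~\cite[Theorem~1]{Alo}. We need a version with precolored circles, which we call \emph{stubs}.

\begin{lem}\label{lem:match}
Let a set of circles be equipped with disjoint row pairs and disjoint column pairs. Suppose that it has at most one white stub and at most one black stub, and that no stub belongs to a row pair. Then the coloring of the stubs extends to a coloring in which all pairs are bichromatic.
\end{lem}

\begin{proof}
The pairs form a union of two matchings, whose components are paths and even cycles. Each stub is an end of a path. A path joining the two stubs begins and ends with a column pair, so it has an odd number of edges.
\end{proof}

This settles boards with no clues. In general, we choose the pairings so that the board falls into four independent parts, each satisfying Lemma~\ref{lem:match}. One configuration requires an additional argument.

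Call two consecutive clues of a line \emph{twins} if they have the same color. Call the board \emph{exceptional} if, in some line, each of the two pairings has a pair of twins. These two pairs are then disjoint, since otherwise the clues would contain a monochromatic triple. So the line contains all four clues, and an odd number of circles lies between the two pairs of twins.

\subsection{Dividing the board along an axis}

Fix a vertical straight line, the \emph{axis}, which may contain no circles. We divide the circles on it into \emph{pins} and \emph{free blocks}. Pins are colored in advance and include all clues on the axis. Each pin will have a neighboring pin of the other color. A free block is a pair of consecutive circles or a single end circle. Thus the axis is legal once its free pairs are bichromatic.

The \emph{left side} consists of the circles strictly left of the axis. The \emph{right side} consists of the circles strictly right of it, together with all free blocks. We \emph{send} each pin to one side. We then pair each row from the gap between the sides, counting a pin with the side to which it is sent.

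Suppose that no row pair consists of two pins or clues of the same color. Give the partner of each pin and each clue the opposite color, and discard these pairs. The circles of the discarded pairs, except for the pins, become the stubs. A pin thus produces one stub, of the opposite color. A clue off the axis produces a white and a black stub at its own height. The exception is a clue paired with a pin: it is that pin's stub and produces nothing further.

A set of colored circles is \emph{mixed} if no two of them have the same color. A height $h$ is a \emph{cut} of a side if the following two conditions hold.
\begin{enumerate}
\item[C1:] Each free block of the side lies strictly above or strictly below $h$.
\item[C2:] The stubs of the side split into a mixed lower group, at heights at most $h$, and a mixed upper group, at heights at least $h$.
\end{enumerate}
Condition C1 holds whenever $h$ is the height of a pin or lies between two neighboring pins.

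\begin{lem}\label{lem:cut}
Suppose that each remaining row pair lies within one side. If a side has a cut, then the coloring of its stubs extends so that its remaining row pairs and free pairs are bichromatic and its columns off the axis are legal. If both sides have cuts, the board has a solution.
\end{lem}

\begin{proof}
Let the lower part of the side consist of its circles below $h$ together with the lower group of stubs. Let the upper part be the rest. Each remaining row pair and each free block lies in one part. Pair every column off the axis from the gap between the parts, and apply Lemma~\ref{lem:match} to each part. If this is done on both sides, every line is legal.
\end{proof}

We will use the following sufficient condition for C2.
\begin{quote}
$(\dagger)$\quad There are a white and a black stub at height $h$, and the other stubs of the side form a mixed set.
\end{quote}
Indeed, if the other stubs all lie weakly above $h$, or all weakly below it, they can form one group. Otherwise, group each of them with the stub of the opposite color at height $h$.

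\subsection{Nonexceptional boards with a central line}

Call a line \emph{central} if it contains a clue and has at most one clue strictly on each side. Suppose that the board is not exceptional and has a central line. We may assume that this line is a column, and we take it as the axis. Let $a$ and $d$ denote the clues to its left and right, if they exist.

Choose a pairing of the axis in which no twins are paired. Color each pair containing a clue bichromatically, and make its circles pins. We call these the \emph{pinned pairs}. The other parts of the pairing are the free blocks. Say that $a$ or $d$ \emph{conflicts} with a pin if it is a row neighbor of the pin and has the same color.

We can arrange that $a$ and $d$ do not conflict with the same pin. Such a conflict requires a triple $(a,p,d)$ with $p$ on the axis and with $a,d$ of the same color. In that case, temporarily give $p$ the other color. By local consistency, the at most three colored circles on the axis do not form a monochromatic triple. Hence one of the two pairings has no pair of equally colored circles, and we choose that one. If $p$ then becomes a pin, its color differs from that of $a$ and $d$.

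\medskip
\noindent\textbf{Case 1: $a$ and $d$ conflict with the two circles $p$ and $q$ of one pinned pair, respectively.}
Send $p$ to the right and $q$ to the left. There is at most one other pinned pair. Send its circles to different sides, so that each side receives a mixed set of pins. By $(\dagger)$, the height of $a$ is a cut on the left and the height of $d$ is a cut on the right. Both are heights of pins, so C1 holds.

\medskip
\noindent\textbf{Case 2: otherwise.}
Call the pinned pairs and the clues off the axis \emph{units}. There are at most four units. Each of $a,d$ conflicts with at most one pinned pair, and they do not conflict with the same one. So we can send the pinned pairs whole, in such a way that each side has at most two units and no clue is on the same side as a pin with which it conflicts. From now on, ignore a clue off the axis if it is paired with a pin. Each unit produces a mixed set of stubs.

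Consider one side. If it receives no pinned pair, it has at most one unit, and any height above the board is a cut. Otherwise, let $P$ be a pinned pair sent to it. If there is no other unit, the height of either circle of $P$ is a cut. If the other unit is a clue whose height lies weakly between those of the circles of $P$, that height is a cut by $(\dagger)$. In the remaining case, the other unit lies entirely above or entirely below $P$. Then the height of the circle of $P$ nearer to it is a cut, with one group for each unit.

\medskip
In both cases, Lemma~\ref{lem:cut} gives a solution.

\subsection{Boards with no central line}

If there are one, two, or three clues, the column of a median clue is central. So there are now four clues. Moreover, some vertical straight line containing no circles separates them into two groups of two, and so does some horizontal one.

Suppose that we take such a vertical line as the axis and that no twins are paired in their row. Then, on each side, the height of the lower clue is a cut, and we are done. The same applies after transposition.

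We may therefore assume that there are twins $a,b$ in a row on one side of the vertical line, and twins $c,d$ in a column on one side of the horizontal line. The clues $a,b$ are also on one side of the horizontal line, so $c,d$ are the other two clues. After reflections, $a,b$ lie to the left of and above $c,d$. Let $a',a,b,b'$ be consecutive from left to right, and let $c',c,d,d'$ be consecutive from top to bottom.

If $b'$ is strictly left of the column of $c$, place the axis immediately to the right of $b'$. Then no twins are paired, and we are done. The case in which $c'$ is strictly below the row of $a$ is symmetric. Otherwise, either $b'=c'$, or the row of $a$ and the column of $c$ cross in an empty cell.

Take the column of $c$ as the axis, with pinned pairs $(c',c)$ and $(d,d')$. Pair the rest of this column outward into free blocks. Let $\alpha$ be the color of $a$ and $b$. Pair their row so that $(a',a)$ and $(b,b')$ are pairs. The only pair that may join the two sides is $(b,b')$, and it is discarded. If $b'=c'$, local consistency implies that $c$ also has color $\alpha$, so the two colors assigned to $b'$ agree.

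Send to the left the pin of color $\alpha$ in $\{c',c\}$. Send the other pins to the right, except that $c'$ is already paired with $b$ if $b'=c'$. On the left, the stubs are $a',a,b$ and one further stub of color $1-\alpha$. There are no free blocks on the left, so the height of $a$ is a cut by $(\dagger)$.

On the right, the stubs produced by $d,d'$ form a mixed lower group. If $b'=c'$, there are no other stubs. If $b'\ne c'$, there are two more, both above $d$: the circle $b'$, of color $1-\alpha$, and a stub of color $\alpha$ produced by $c$ or $c'$. So the height of $d$ is a cut. Lemma~\ref{lem:cut} gives a solution.

\subsection{Exceptional boards}

We may assume that the four clues lie in a column, which we take as the axis, and that the lower twins are white. Let $g$ be the odd number of circles between the two pairs of twins.

If $g=1$, local consistency implies that the upper twins are white too. We make seven consecutive circles into pins, colored $1,0,0,1,0,0,1$, and pair the rest of the axis outward. Send the lowest four pins to the left and the other three to the right. The heights of the second and fifth pins are cuts of the left and right sides, respectively, and we are done.

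Let $g\ge3$. We choose nine pins, numbered $1,\dots,9$ from bottom to top. Pins $1,\dots,5$ are consecutive and are colored black, white, white, black, white, where pins 2 and 3 are the lower twins. Pins $6,\dots,9$ are consecutive, pins 7 and 8 are the upper twins, and pins 6 and 9 have the color opposite to theirs. The $g-3$ circles between pins 5 and 6 form free pairs, and the two ends of the axis are paired outward. The sets $\{6,7\}$ and $\{8,9\}$ are mixed, so there are five white pins and four black pins. Five white pins cannot be distributed among four mixed groups, so Lemma~\ref{lem:cut} alone is not enough.

Pair every row without a pin from the gap between the sides. For a given side, let $w_i^1,w_i^2,\dots$ be its circles in the row of pin $i$, listed outward from the axis. Call a coloring of the side \emph{admissible} if
\begin{itemize}
\item its columns off the axis are legal;
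\item its free pairs, and its pairs in rows without pins, are bichromatic;
\item for each $i$, the sequence consisting of pin $i$ followed by $w_i^1,w_i^2,\dots$ is legal.
\end{itemize}
The coloring \emph{serves} pin $i$ if $w_i^1$ has the color opposite to that of the pin. A side \emph{can serve} a set of pins if some admissible coloring serves all of them. It can then serve every subset as well.

If one side can serve a set $X$ and the other can serve the complement of $X$, the board has a solution. Indeed, the only triples not covered by admissibility are the row triples centered at pins.

\begin{lem}\label{lem:serve}
Each side has the following properties.
\begin{enumerate}
\item[\rm(A)] It can serve $X\cup X'$ whenever $X$ and $X'$ are mixed sets of pins and $X$ lies below $X'$.
\item[\rm(B)] For each $j$, there is a partition of $\{j,\dots,9\}$ into possibly empty parts $P,Q$ such that the side can serve both $Y\cup P$ and $Y\cup Q$, for every mixed $Y\subseteq\{1,\dots,j\}$.
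\item[\rm(C)] Statement {\rm(B)} also holds with $\{j,\dots,9\}$ and $\{1,\dots,j\}$ interchanged.
\end{enumerate}
\end{lem}

\begin{proof}
For (A), send exactly the pins of $X\cup X'$ to this side. The height of the top pin of $X$, or of pin 1 if $X$ is empty, is a cut. Apply Lemma~\ref{lem:cut}.

For (B), let $U$ be the part of the side strictly above pin $j$. Pair the row of each pin $i>j$ as $(w_i^1,w_i^2),(w_i^3,w_i^4),\dots$. Pair each column of $U$ off the axis upward from its lowest circle in $U$. By Lemma~\ref{lem:match}, there is a coloring $\chi$ of $U$ in which all pairs in $U$ are bichromatic, including the free pairs and those in rows without pins. The opposite coloring has the same property.

Let $z$ be the circle directly above $w_j^1$ in its column. Let $P$ consist of the pins $i>j$ whose color differs from $\chi(w_i^1)$, together with pin $j$ if its color equals $\chi(z)$. Let $Q$ be the rest of $\{j,\dots,9\}$. Passing to the opposite coloring interchanges $P$ and $Q$, so it suffices to serve $Y\cup P$.

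Color $U$ by $\chi$. If $j\in P$, remove $j$ from $Y$, give $w_j^1$ the color opposite to that of pin $j$, and set this circle aside. It differs from its column neighbor $z$. For each $i\le j$ in $Y\cup P$, pair pin $i$ with $w_i^1$ and continue with $(w_i^2,w_i^3),\dots$. For every other $i\le j$, use the pairs $(w_i^1,w_i^2),\dots$.

In each column off the axis, pair downward the circles that are neither in $U$ nor set aside. The stubs in this lower part are the circles $w_i^1$ with $i\in Y$, each colored oppositely to its pin. They form a mixed set, so Lemma~\ref{lem:match} colors the lower part. Every inner circle of a column off the axis now has a neighbor of the other color. The resulting coloring is admissible and serves $Y\cup P$.

Statement (C) follows by reflection.
\end{proof}

Suppose, for a contradiction, that the board has no solution. Then, whenever one side can serve a set, the other side cannot serve its complement. By (A), either side can serve any set of at most three pins, except possibly three pins of one color. Let $K$ be the set of the four black pins.

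\medskip
\noindent\textbf{Step 1: each side can serve $K\cup\{2\}$ and $K\cup\{3\}$.}
Apply (B) with $j=3$. One part $R$ of the partition of $\{3,\dots,9\}$ has at most three pins. Taking $Y=\{1,2\}$ shows that the side can serve the complement of $R$. Hence the other side cannot serve $R$, and $R$ consists of three pins of one color. The set $\{3,\dots,9\}$ has exactly three black pins, so one of the two parts contains all of them. Now take $Y=\{1,2\}$ and $Y=\{1,3\}$.

\medskip
\noindent\textbf{Step 2: each side can serve $\{1,4,6,7\}$.}
Apply (C) with $j=5$ and $Y=\{6,7\}$. One part $R$ of the partition of $\{1,\dots,5\}$ has at most two pins, and the side can serve the complement of $R\cup\{8,9\}$. If $R$ were mixed, the other side could serve $R\cup\{8,9\}$ by (A). So $R$ consists of two pins of one color. Hence one of the two parts contains both black pins 1 and 4, and the claim follows.

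\medskip
\noindent\textbf{Step 3: the contradiction.}
Apply (C) to either side with $j=7$ and $Y=\{8,9\}$. The set $\{1,\dots,7\}$ has three black and four white pins. As in Step 1, the smaller part consists of three pins of one color. So one part $Q$ consists of the three black pins and at most one white pin.

The side can serve both $Q$ and its complement, so the other side cannot serve $Q$. By Steps 1 and 2, $Q$ is contained in none of $K\cup\{2\}$, $K\cup\{3\}$, and $\{1,4,6,7\}$. Therefore
\[
Q=\bigl(K\cap\{1,\dots,7\}\bigr)\cup\{5\}.
\]
This set does not depend on the side that we chose. So both sides can serve $Q$, and neither can. This contradiction completes the proof of Theorem~\ref{th:easy}. \qed

\section{Proof of Corollary~\ref{cor}}

For $k\ge\kappa(\ell)$, the claim follows from Theorem~\ref{th:hard}.

If $\ell=0$ and $k\le4$, we reject boards with an integer larger than 1 and otherwise test local consistency. This takes polynomial time and is correct by Theorem~\ref{th:easy}.

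If $\ell=1$ and $k\le2$, rule (b) is vacuous, and at most four circles lie on skewers that carry an integer. We try each of the at most 16 colorings of these circles that satisfy rule (a). Each gives a board with no skewers and at most four clues, to which Theorem~\ref{th:easy} applies.

Finally, if $k=0$, exchanging the colors maps solutions to solutions. Hence the 1-another decision problem has the answer yes on every board with at least one circle.

In each of these cases, some $n$-another decision problem is solvable in polynomial time. So Oredango is not ASP-complete on the class unless $\mathrm P=\mathrm{NP}$. \qed

\begin{thebibliography}{9}
\bibitem{TMO} T. Takahata, N. Minamikawa, and T. Okuno: Computational complexity and integer programming formulation of the Oredango puzzle, arXiv:2503.10393 (2025).
\bibitem{HD} R. A. Hearn and E. D. Demaine: \emph{Games, Puzzles, and Computation}, A K Peters (2009).
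\bibitem{Sus} K. Susukita: An ASP-completeness framework for dynasty puzzles, \emph{FUN 2026}, LIPIcs 366, Article 40 (2026).
\bibitem{DB} M. De Biasi: Binary puzzle is NP-complete, manuscript (2012).
\bibitem{Alo} G. Aloupis, J. Cardinal, S. Collette, S. Imahori, M. Korman, S. Langerman, O. Schwartz, S. Smorodinsky, and P. Taslakian: Colorful strips, arXiv:0904.2115 (2009).
\bibitem{YS} T. Yato and T. Seta: Complexity and completeness of finding another solution and its application to puzzles, \emph{IEICE Transactions on Fundamentals of Electronics, Communications and Computer Sciences}, E86-A(5), 1052--1060 (2003).
\end{thebibliography}

\end{document}
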